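# Secure Combination Networks at Minimum Rate: The Exact Cost in Cache Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cache-aided combination network, a server with $D$ files reaches $\binom hr$ users through $h$ relays, and each user is attached to $r$ of the relays. Zewail and Yener gave secure schemes for this network whose second-hop rate is minimal. This paper determines how much user memory is needed for *both* hops to meet their single-user cut-set bounds. Let $h>r\ge2$, $D\ge 2$ and $B=\binom h{r-1}$. Under secure caching, with relay caches of $N\le D/r$ files, the answer is exactly $(D-1)(B/r-1)(1-rN/D)$ files. For $N=0$ and $D\ge h$, requiring secure delivery in addition raises this threshold by exactly $\frac{h}{r(h-r+1)}$ of a file. The increase is less than the one file that each user decrypts, because the secret shares can also serve as key material. The threshold is also found under secure delivery alone, for $N=0$, and without secrecy. The lower bounds apply to arbitrary coded, nonlinear and randomized schemes.

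**Index Terms:** Combination networks, caching relays, secure caching, secure delivery, secret sharing, converse bounds.

## I. Introduction

Coded caching trades storage at the users for traffic during delivery [1]. When the content is confidential, the caches must also hold keys or secret shares. Under *secure delivery*, an eavesdropper on the links must learn nothing about the library [2]. Under *secure caching*, a user must learn nothing about the files it did not request [3].

Caching in combination networks, where overlapping sets of relays serve the users, was studied in [4], [5]. Zewail and Yener [6] placed caches at the relays and treated both secrecy requirements, extending their work on resolvable networks [7]. They use a maximum distance separable (MDS) code to split the network into one shared-link problem per relay. Their second-hop rates are minimal, but they give no converse for the first hop under secrecy.

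Later work has concentrated on networks without secrecy [8]–[11]. In particular, Yan, Wigger and Yang [8] showed that, without relay caches, the cut-set bound is achieved once the users store a fraction $1-r/B$ of the library. They did not show that this much is necessary. For a single shared link with $K$ users, Fang, Liu and Kang [12] proved that secure caching at the minimum rate requires exactly $(D-1)(K-1)$ files of memory. They have since extended this line to three-user trade-offs and to demand privacy [13], [14]. We know of no exact result of this kind for secure combination networks.

In this paper, we ask for the least user memory $M$ at which the first hop becomes minimal together with the second. Two matters are at issue that do not arise on a shared link. The first is how far one cached share can serve several relays. The second is whether a user needs a separate key for each of its relays. With $\hat K=\binom{h-1}{r-1}$, the answers are as follows.

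| Requirement | Range | Memory used in [6] | Exact threshold |
|---|---|---|---|
| None | $N\le D/r$ | $(1-\frac1{\hat K})(D-rN)$ | $(1-\frac rB)(D-rN)$ |
| Secure delivery | $N=0$ | $1+(D-1)(1-\frac1{\hat K})$ | $1+(D-1)(1-\frac rB)$ |
| Secure caching | $N\le D/r$ | $(\hat K-1)(D-rN)$ | $\frac{D-1}{D}(\frac Br-1)(D-rN)$ |
| Both | $N=0$, $D\ge h$ | $D(\hat K-1)+1$ | $(D-1)(\frac Br-1)+\frac h{r(h-r+1)}$ |

The last two rows are the main results. The condition $D\ge h$ follows from the standing assumption $D\ge\binom hr$ of [6].

Several ingredients come from earlier work. All four schemes use the incidence pattern of [8], and in the first two rows only the converse is new. From [12] we take the idea of sharing differences between files, and the observation that at minimum rate a signal is a function of one cache and one file. Reference [12] also saves one packet on a shared link by removing redundancy between the keys and the sharing randomness. What we add is a polynomial sharing that makes file differences consistent across all relays, a key construction that reuses the shares, and the matching converses.

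Section II gives the model. Section III studies the structure of schemes that meet the cut-set bounds. Sections IV, V and VI treat secure delivery, secure caching, and the two together. Section VII compares the results numerically, and Section VIII concludes.

## II. System Model

### A. Network Model

Fix $h>r\ge2$ and write $[L]=\{1,\dots,L\}$. The relays are indexed by $[h]$. A user is identified with the $r$-subset $S\subset[h]$ of relays to which it is attached. All links are noiseless and unicast. The letter $T$ always denotes an $(r-1)$-subset of $[h]$. We put

$$K=\binom hr,\qquad \hat K=\binom{h-1}{r-1},\qquad B=\binom h{r-1},\qquad \gamma^*=\frac B{\hat K}=\frac h{h-r+1}.$$

Note that $1<\gamma^*<r$. We repeatedly use the following fact:

$$\text{if } i\in S \text{ and } i\notin T,\ \text{ then either } T=S\setminus\{i\} \text{ or } T\not\subset S. \tag{1}$$

### B. Caching Model

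The library $W=(W_1,\dots,W_D)$ consists of $D\ge2$ independent uniform files of $F$ bits. We write $\bar D=D-1$, and $W_{-n}$ for all files except $W_n$. The server has unlimited private randomness.

**Definition 1 (Cache Placement).** Relay $i$ stores $V_i$, of $NF$ bits, and user $S$ stores $Z_S$, of $MF$ bits. These are arbitrary functions of $W$ and the server's randomness.

**Definition 2 (Coded Delivery).** The demand vector $\mathbf d=(d_S)$ is announced to all nodes. The server sends $X_i^{\mathbf d}$, of $R_1F$ bits, to relay $i$. Relay $i$ sends a function $Y_{i,S}^{\mathbf d}$ of $(X_i^{\mathbf d},V_i)$, of $R_2F$ bits, to each user $S\ni i$. User $S$ decodes $W_{d_S}$ from $Z_S$ and $Y_S^{\mathbf d}=(Y_{i,S}^{\mathbf d})_{i\in S}$.

A set used as a subscript on $V$ or $X$ denotes the corresponding tuple, and $X^{\mathbf d}$, $Y^{\mathbf d}$ denote all signals of a hop.

**Definition 3 (Achievability).** A tuple $(M,N,R_1,R_2)$ is achievable if there are schemes with $F\to\infty$ that have these sizes up to $o(F)$ and vanishing error probability for every demand. *Secure delivery* further requires $I(W;X^{\mathbf d},Y^{\mathbf d})=o(F)$ for all $\mathbf d$. *Secure caching* requires $I(W_{-d_S};Z_S,Y_S^{\mathbf d})=o(F)$ for all $\mathbf d$ and $S$.

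Our schemes have zero error and zero leakage. Memory sharing, with independent randomness for the parts, preserves both secrecy requirements.

In the converses, we divide all joint entropies by $F$ and pass to a subsequence on which they converge. The limit, again written $H$, satisfies all Shannon inequalities. The leakage terms become zero, and so do the decoding terms, by Fano's inequality. We write $A\preceq C$ for $H(A\mid C)=0$. Independence is always meant with respect to this limit.

## III. Meeting the Cut-Set Bounds

### A. Cut-Set Bounds

A *demand list* for user $S$ is a sequence $\mathbf d(1),\dots,\mathbf d(D)$ such that $S$ requests $W_n$ in $\mathbf d(n)$. Every demand vector belongs to such a list. Over a list, the user decodes the whole library, so

$$H(W\mid Z_S)\le DrR_2,\qquad H(W\mid Z_S)\le rN+DrR_1. \tag{2}$$

Thus $H(W\mid Z_S)\ge D\delta$ implies $R_2\ge\delta/r$ and $R_1\ge\delta/r-N/D$.

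**Definition 4.** Let $\rho=\delta/r-N/D\ge0$. A scheme is *$\delta$-tight* if, for all $S$, $i\in S$ and $\mathbf d$,

$$H(W\mid Z_S)\ge D\delta,\qquad H(X_i^{\mathbf d})\le\rho,\qquad H(Y_{i,S}^{\mathbf d})\le\delta/r.$$

If $N=0$, the last condition follows from the second. Hence all our converses for $N=0$ hold whatever the value of $R_2$.

### B. Structure of Tight Schemes

**Lemma 1.** In a $\delta$-tight scheme, the following hold for every user $S$.

(a) $H(W_n\mid Z_S)=\delta$ for every $n$.

(b) $X_i^{\mathbf d}\preceq(Z_S,V_i,W_{d_S})$ for every $i\in S$ and every $\mathbf d$.

(c) For every demand list of $S$, the variables $Z_S$, $V_i$ and $X_i^{\mathbf d(n)}$, with $i\in S$ and $n\in[D]$, are mutually independent, and $H(X_i^{\mathbf d(n)})=\rho$.

*Proof.* Fix a list. We have

$$D\delta\le H(W\mid Z_S)\le\sum_nH(W_n\mid Z_S)\le\sum_nH(Y_S^{\mathbf d(n)}\mid Z_S)\le D\delta .$$

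Equality holds throughout. This gives (a), and also $Y_S^{\mathbf d(n)}\preceq(Z_S,W_n)$.

The $rD$ signals $Y_{i,S}^{\mathbf d(n)}$ determine $W$ given $Z_S$, and each has entropy at most $\delta/r$. They are therefore independent given $Z_S$, and each has conditional entropy exactly $\delta/r$. For fixed $i\in S$,

$$N+D\rho=\frac{D\delta}r=H\big((Y_{i,S}^{\mathbf d(n)})_n\mid Z_S\big)\le N+\sum_nH(Y_{i,S}^{\mathbf d(n)}\mid Z_S,V_i).$$

Each summand is at most $H(X_i^{\mathbf d(n)}\mid Z_S,V_i)\le\rho$, so equality holds for every $n$. Hence $X_i^{\mathbf d(n)}\preceq(Z_S,V_i,Y_{i,S}^{\mathbf d(n)})$, which gives (b).

Finally,

$$D\delta\le H\big(V_S,(X_S^{\mathbf d(n)})_n\mid Z_S\big)\le rN+Dr\rho=D\delta ,$$

which gives (c). ∎

As in [12], [14], we use demands that differ from a fixed one in a single user. Let $X_i^0$ be the signal to relay $i$ when every user requests $W_D$. For $i\in S$, let $X_i^S$ be the tuple of the $\bar D$ signals sent to relay $i$ when $S$ requests $W_1,\dots,W_{D-1}$ in turn and all other users request $W_D$. By Lemma 1(b), for $i\in S$,

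$$X_i^0\preceq(Z_S,V_i,W_D),\qquad X_i^{S'}\preceq(Z_S,V_i,W_D)\quad\text{for all } S'\ni i,\ S'\ne S. \tag{3}$$

Since $W_D\preceq(Z_S,V_S,X_S^0)$, Lemma 1(c) gives

$$H(X_S^S\mid Z_S,V_S,C)=r\bar D\rho\quad\text{for all } S, \tag{4}$$

with $C=W_D$.

### C. Lower Bound on the Memory

The next argument orders the signals in the manner of an acyclic index coding bound (cf. [9]), but it assumes nothing about the placement.

**Lemma 2.** Consider a $\delta$-tight scheme, and let $C$ be a tuple that contains $W_D$ and satisfies (4). Then

$$H(Z_{[r]}\mid C)\ge\bar D(B-r)\rho .$$

*Proof.* For $j\in[r]$, let $G_j$ collect the variables $X_j^S$ with $[j]\subseteq S$ and $S\ne[r]$. The total number of these variables is

$$\sum_{j=1}^r\left[\binom{h-j}{r-j}-1\right]=B-r .$$

Put $C_j=(C,V_{[j]},G_1,\dots,G_{j-1})$. By (3), $G_j\preceq(Z_{[r]},C_j)$. The chain rule along $V_1,G_1,\dots,V_r,G_r$ therefore gives

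$$H(Z_{[r]}\mid C)\ge\sum_jI(Z_{[r]};G_j\mid C_j)=\sum_jH(G_j\mid C_j).$$

Take a component $X_j^S$ of $G_j$. Because $[j]\subseteq S$, relation (3) shows that $C_j$ and all other components of $G_j$ are determined by $(Z_S,V_S,C,X^S_{S\setminus\{j\}})$. By (4), $X_j^S$ has entropy $\bar D\rho$ given this tuple. So each of the $B-r$ components contributes $\bar D\rho$. ∎

### D. The Network without Secrecy

Here $H(W\mid Z_S)\ge D-M$, so we take $\delta=1-M/D$. For a tight scheme, Lemma 1(a) gives

$$H(Z_S\mid W_D)\le M-(1-\delta)=\bar DM/D .$$

Lemma 2 then gives $M/D\ge(B-r)\rho$, which is equivalent to $M\ge(1-r/B)(D-rN)$.

For achievability, we recall the scheme of [8]. Each file is split into $B$ subfiles $W_{n,T}$, and user $S$ stores those with $T\not\subset S$. Relay $i$ receives and forwards

$$\bigoplus_{T\not\ni i}W_{d_{T\cup\{i\}},T}. \tag{5}$$

By (1), user $S\ni i$ extracts $W_{d_S,S\setminus\{i\}}$. This achieves $(M,N,R_1,R_2)=(D(1-r/B),0,1/B,1/B)$.

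The tuple $(D,0,0,0)$ is trivially achievable. If each relay stores one $(h,r)$ MDS symbol of every file, as in [6], we obtain

$$(M,N,R_1,R_2)=(0,\,D/r,\,0,\,1/r). \tag{6}$$

All three tuples meet both bounds with equality. Memory sharing among them proves the following.

**Theorem 1.** Let $M+rN\le D$, with no secrecy requirement. The minimum rates $R_1=\frac1r(1-\frac{M+rN}D)$ and $R_2=\frac1r(1-\frac MD)$ are simultaneously achievable if and only if $M\ge(1-r/B)(D-rN)$. ∎

## IV. Combination Networks with Secure Delivery

In this section $N=0$, $M\le D$, and $\delta=(D-M)/\bar D$.

### A. Cache Placement and Coded Delivery

Encrypt each signal (5) with an independent one-time pad, as in [2], and give each user the pads of its $r$ relays. The rates remain $1/B$, and the memory becomes

$$D(1-r/B)+r/B=1+\bar D(1-r/B).$$

Memory sharing with $M=D$ achieves $R_1=R_2=\delta/r$ for all larger $M$.

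### B. Lower Bound

Fix a user $S$ and a demand list, and abbreviate $Y^n=Y_S^{\mathbf d(n)}$. Suppose that every second-hop signal has entropy at most $R$. For each $m\in[D]$, secure delivery gives

$$D+H(Y^m)=H(W,Y^m)\le H(Z_S,Y^1,\dots,Y^D)\le M+H(Y^m)+\bar DrR. \tag{7}$$

Hence $R\ge\delta/r$. Since $N=0$, this bounds both $R_1$ and $R_2$.

Now let $R_1=\delta/r$. Then (7) is an equality for every $m$. So $Z_S,Y^1,\dots,Y^D$ are independent, each $Y^n$ has entropy $\delta$, and all of these variables are determined by $(W,Y^m)$. It follows that

$$H(Y^1\mid Z_S,W)=I(Y^1;Y^2\mid Z_S,W)\le I(Y^1;Y^2,\dots,Y^D\mid Z_S)=0,$$

where the inequality uses $W_n\preceq(Z_S,Y^n)$. Thus every $Y^n$ is determined by $(Z_S,W)$, and $H(W\mid Z_S)=D\delta$. The scheme is therefore $\delta$-tight, with $\rho=\delta/r$.

We apply Lemma 2 with $C=(W_D,X_1^0,\dots,X_h^0)$. Secure delivery and Lemma 1(c) give $H(X_S^0\mid W_D)=\delta$. Using also (3) and Lemma 1(a), for every $S$ we get

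$$H(Z_S\mid C)\le H(Z_S\mid W_D)-H(X_S^0\mid W_D)\le M-(1-\delta)-\delta=\bar D(1-\delta).$$

Secure delivery also gives $H(W\mid C)=\bar D$. Therefore

$$H(X_S^S\mid Z_S,C)\ge H(W\mid Z_S,C)\ge\bar D-\bar D(1-\delta)=r\bar D\rho ,$$

so (4) holds for this $C$. Lemma 2 now yields $1-\delta\ge(B-r)\delta/r$, that is, $\delta\le r/B$.

**Theorem 2.** Let $N=0$ and $M\le D$. Under secure delivery, the minimum rates $R_1=R_2=\frac{D-M}{r(D-1)}$ are achievable if and only if $M\ge1+(D-1)(1-r/B)$. ∎

## V. Combination Networks with Secure Caching

We first construct the scheme for $N=0$. Let $q\ge h$ be a power of two, and let $\alpha_1,\dots,\alpha_h\in\mathbb F_q$ be distinct. A *symbol* is a vector over $\mathbb F_q$ of $F/r$ bits. We view each file as a polynomial $W_n(x)$ of degree less than $r$ whose coefficients are symbols.

### A. Cache Placement Phase

For each $T$, put

$$g_T(x)=\prod_{j\in T}(x-\alpha_j).$$

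For any user $S$, the $r$ polynomials $g_T$ with $T\subset S$ form, up to scaling, the Lagrange basis of the polynomials of degree less than $r$.

Independently for each $n\in[\bar D]$, the server draws symbols $(u_{T,n})_T$ uniformly among the solutions of

$$\sum_Tu_{T,n}\,g_T(x)=W_n(x)-W_D(x). \tag{8}$$

This is a ramp secret sharing [15] of the difference $W_n-W_D$. We set $u_{T,D}=0$, so that (8) also holds for $n=D$. User $S$ stores

$$Z_S=\big(u_{T,n}:\ T\not\subset S,\ n\in[\bar D]\big).$$

For each value of $W$ and each value of $Z_S$, equation (8) has exactly one solution in the remaining shares. Hence $Z_S$ is uniform and independent of $W$. Its size is $\bar D(B-r)/r$ files.

### B. Coded Delivery Phase

The server sends relay $i$ the single symbol

$$X_i^{\mathbf d}=W_D(\alpha_i)+\sum_{T\not\ni i}g_T(\alpha_i)\,u_{T,\,d_{T\cup\{i\}}}, \tag{9}$$

and the relay forwards it to its users.

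Let $i\in S$ and $n=d_S$. Evaluate (8) at $\alpha_i$, where the terms with $i\in T$ vanish, and subtract the result from (9). The term $T=S\setminus\{i\}$ cancels, and (1) leaves

$$X_i^{\mathbf d}-W_n(\alpha_i)=\sum_{T\not\ni i,\ T\not\subset S}g_T(\alpha_i)\big(u_{T,\,d_{T\cup\{i\}}}-u_{T,n}\big). \tag{10}$$

The right side is a function of $Z_S$. The user thus obtains $r$ evaluations of $W_n(x)$ and interpolates. Identity (10) also shows that everything the user sees is a function of $(Z_S,W_n)$, which is independent of $W_{-n}$. So secure caching holds, with $R_1=R_2=1/r$.

The scheme behind (6) also satisfies secure caching, because each relay sends a user only a symbol of its requested file. Applying it to a fraction $rN/D$ of each file, and the scheme above to the rest, achieves

$$M=\bar D\Big(\frac Br-1\Big)\Big(1-\frac{rN}D\Big),\qquad R_1=\frac1r-\frac ND,\qquad R_2=\frac1r .$$

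### C. An Illustrative Example

Let $h=3$, $r=2$ and $D=3$, so that the sets $T$ are singletons. User $\{1,2\}$ stores $u_{3,1}$ and $u_{3,2}$, and $M=1$. If it requests $W_n$, then

$$X_1^{\mathbf d}=W_n(\alpha_1)+(\alpha_1-\alpha_3)(u_{3,d_{\{1,3\}}}-u_{3,n}),$$

$$X_2^{\mathbf d}=W_n(\alpha_2)+(\alpha_2-\alpha_3)(u_{3,d_{\{2,3\}}}-u_{3,n}).$$

The same two cached symbols clear the interference on both links. The scheme of [6] needs $M=3$ for these rates.

### D. Lower Bound

If user $S$ requests $W_1$, decodability and secure caching show that $W_{-1}$ is independent of $(Z_S,W_1)$. If it requests $W_2$, they show that $W_1$ is independent of $Z_S$. Together these give $H(W\mid Z_S)=D$.

By (2), $R_2\ge1/r$ and $R_1\ge1/r-N/D$. A scheme that meets both bounds is $1$-tight, and Lemma 2 with $C=W_D$ gives $M\ge\bar D(B-r)(1/r-N/D)$. This matches the construction.

**Theorem 3.** Let $0\le N\le D/r$. Under secure caching, the minimum rates $R_1=\frac1r-\frac ND$ and $R_2=\frac1r$ are simultaneously achievable if and only if

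$$M\ \ge\ M^c(N):=(D-1)\Big(\frac Br-1\Big)\Big(1-\frac{rN}D\Big).\qquad\blacksquare$$

**Remark 1.** The threshold is linear in $N$. At minimum rates, no use of the relay caches does better than storing a plain MDS-coded fraction of each file, as proposed in [6]. The saving comes entirely from coordinating the shares across relays.

## VI. Combination Networks with Secure Caching and Secure Delivery

Let $N=0$ until Section VI-E. Independent pads on the signals (9) would cost each user $r$ symbols, that is, one file. We show that $\gamma^*<r$ symbols suffice when $D\ge h$, and that fewer never do.

### A. Cache Placement Phase

Assume $D\ge h$. Take a power of two $q>h\hat K$, and let a symbol consist of $\hat K$ field elements. Place the shares as in Section V-A.

For each $T$, the shares $u_{T,1},\dots,u_{T,\bar D}$ together contain $\bar D\hat K$ field elements. We call their positions *slots*, and write $u_T[\sigma]$ for the element in slot $\sigma$. Define

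$$j(T)=\min\big([h]\setminus T\big).$$

The number of pairs $(T,i)$ with $i\notin T$ and $i\ne j(T)$ is

$$B(h-r)=h\hat K-B\le(h-1)\hat K\le\bar D\hat K .$$

We can therefore assign distinct slots $\sigma(T,i)$ to these pairs.

The server draws one fresh uniform element $\theta_T\in\mathbb F_q$ for each $T$. For $i\notin T$, it sets

$$\kappa_{T,i}=\begin{cases}\theta_T,&i=j(T),\\ \theta_T+u_T[\sigma(T,i)],&i\ne j(T).\end{cases}$$

The pad for relay $i$ is $\kappa_i=(\kappa_{T,i})_{T\not\ni i}$. It has $\hat K$ entries, so it is one symbol.

Besides its shares, user $S$ stores one field element for every $T$:

- it stores $\theta_T$ if $T\not\subset S$;
- it stores $\kappa_{T,i}$ if $T=S\setminus\{i\}$.

By (1), it can then compute $\kappa_i$ for every $i\in S$. Each added element contains its own $\theta_T$, so the added elements are jointly uniform and independent of the files and shares. The enlarged cache is thus still independent of $W$. The added memory is

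$$\frac B{r\hat K}=\frac h{r(h-r+1)}\ \text{ files}.$$

### B. Coded Delivery Phase

The server sends relay $i$ the symbol $X_i^{\mathbf d}+\lambda_{\mathbf d}\kappa_i$, and the relay forwards it. Here $X_i^{\mathbf d}$ is given by (9), and $\lambda_{\mathbf d}\in\mathbb F_q$ is a public scalar chosen below.

Each user removes the pads and decodes as before. Its view is a function of its cache and its requested file, so secure caching holds.

For secure delivery, condition on $W$. Shares in different slots are then independent. Each single element $u_T[\sigma]$ is uniform, because it belongs to the cache of some user $S\not\supset T$. The slots $\sigma(T,i)$ are distinct and the $\theta_T$ are fresh, so $(\kappa_1,\dots,\kappa_h)$ is uniform on $\mathbb F_q^{h\hat K}$ given $W$.

The pads are not independent of the signals they mask, so one more step is needed. Given $W$, the vector $(u,\theta)$ is uniform on a coset of the space $\mathcal R$ of its possible values when $W=0$. We have just shown that the linear map $(u,\theta)\mapsto(\kappa_i)_i$ sends $\mathcal R$ onto $\mathbb F_q^{h\hat K}$. Choose a subspace of $\mathcal R$ on which this map is bijective, and use the pad values as coordinates on it.

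On this subspace, the $h$ transmitted symbols are given by a square matrix $A_{\mathbf d}+\lambda_{\mathbf d}I$ of order $h\hat K$. Since $q>h\hat K$, some $\lambda_{\mathbf d}$ makes the matrix invertible. For this choice, the transmitted symbols are jointly uniform for every value of $W$. The second hop only repeats them, so secure delivery holds.

### C. An Illustrative Example

In the example of Section V-C, a file has four field elements and there are four slots. For three distinct slots $\sigma_1,\sigma_2,\sigma_3$, the pads are

$$\kappa_1=(\theta_2,\ \theta_3),\qquad\kappa_2=(\theta_1,\ \theta_3+u_3[\sigma_3]),\qquad\kappa_3=(\theta_1+u_1[\sigma_1],\ \theta_2+u_2[\sigma_2]).$$

User $\{1,2\}$ already holds $u_3[\sigma_3]$. By adding the three elements $\theta_1,\theta_2,\theta_3$, it obtains all four elements of $\kappa_1$ and $\kappa_2$. The total memory is $7/4$.

### D. Lower Bound

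Consider any scheme with $D\ge2$, $N=0$ and $R_1=1/r$ that meets both secrecy requirements. By Section V-D, it is $1$-tight.

In this subsection, every entropy is conditioned on $W_D$ and multiplied by $r$, so that it is measured in symbols. The signal $X_i^0$ plays the role of a pad, and we now write $\kappa_i=X_i^0$. Let

$$E_i=\big(\kappa_i,\ (X_i^S)_{S\ni i}\big),\qquad E_J=(E_i)_{i\in J}.$$

We call $\kappa_i$ and the $X_i^S$ the *components* of $E_i$. For every user $S$ and every $i\in S$, we have $H(Z_S)\le rM$ and the following.

- **(P1)** Every component of $E_i$ other than $X_i^S$ is determined by $Z_S$. This is (3).
- **(P2)** $X_i^S$ has entropy $\bar D$ and is independent of the tuple of all other components of $E_S$. This follows from (P1) and (4).
- **(P3)** $H\big((\kappa_l)_{l\in S}\big)=r$. This follows from Lemma 1(c) and secure delivery.

These constraints are linear in the entropies and invariant under relabeling the relays. After averaging the entropy function over all $h!$ relabelings, we may assume that it is symmetric. Then

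$$k_j=H(\kappa_l\mid E_J),\qquad |J|=j-1,\quad l\notin J,$$

depends only on $j$.

Define $\gamma=H(E_{[r]})-\bar DB$. By (P1) and (P2), $H(E_{[r]})\le H(Z_{[r]})+r\bar D$, so

$$rM\ge\bar D(B-r)+\gamma. \tag{11}$$

It remains to prove that $\gamma\ge\gamma^*$. The idea is as follows. Pad entropy that is not paid for by $\gamma$ must be carried by the data signals $X_i^S$. But if the data signals carry much of it, then each pad stays uncertain given a few other relays, and this again forces $\gamma$ to be large.

*Step 1: Separating the data signals.* List the components of $E_1$, then those of $E_2$, and so on up to $E_r$, with $\kappa_j$ first within $E_j$. For each $T$, single out the component

$$U_T=X_{j}^{T\cup\{j\}},\qquad j=j(T)\le r,$$

and let $P_T$ be the tuple of components that precede it. These $B$ components are distinct. Since $[j]\subseteq T\cup\{j\}$, property (P2) gives

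$$H(U_T\mid P_T,E_J)=\bar D\quad\text{for every } J\subseteq T. \tag{12}$$

Taking $J=\emptyset$, we see that $\gamma$ is the sum, over all the other components, of their entropies given their predecessors. Keeping only the components $\kappa_j$ yields

$$\gamma\ge k_1+\dots+k_r. \tag{13}$$

Now put

$$\kappa=(\kappa_1,\dots,\kappa_r),\qquad\beta_T=I(\kappa;U_T\mid P_T),\qquad\beta=\sum_T\beta_T .$$

Expand $I(\kappa;E_{[r]})$ along the list. The $U_T$ contribute $\beta$, and the other components contribute at most $\gamma$. By (P3),

$$r\le\gamma+\beta. \tag{14}$$

*Step 2: Conditioning on other relays.* Let $J\subset[h]$ have size $i\in\{0,\dots,r-1\}$. Expand $H(\kappa\mid E_J)=I(\kappa;E_{[r]}\mid E_J)$ along the same list. We keep two kinds of terms.

If $T\supseteq J$, then by (12) the term of $U_T$ is

$$\bar D-H(U_T\mid P_T,E_J,\kappa)\ \ge\ \bar D-H(U_T\mid P_T,\kappa)=\beta_T .$$

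If $j$ is the $s$-th smallest element of $[r]\setminus J$, then $|J\cup[j-1]|=i+s-1$. The term of $\kappa_j$ is therefore $H(\kappa_j\mid E_{J\cup[j-1]})=k_{i+s}$. There are at least $r-i$ such elements $j$.

On the other hand, subadditivity gives $H(\kappa\mid E_J)\le|[r]\setminus J|\,k_{i+1}$. Hence

$$|[r]\setminus J|\;k_{i+1}\ \ge\ \sum_{T\supseteq J}\beta_T+\sum_{s=i+1}^rk_s .$$

Average this over all $J$ of size $i$. A fixed $T$ contains $J$ with probability

$$p_i=\binom{r-1}{i}\Big/\binom hi=\binom{h-i}{r-1-i}\Big/B .$$

We obtain

$$\frac{r(h-i)}h\,k_{i+1}\ \ge\ p_i\,\beta+\sum_{s=i+1}^rk_s,\qquad i=0,\dots,r-1. \tag{15}$$

*Step 3: Solving the inequalities.* Put

$$k_j^*=\binom{h-j}{r-j}\Big/\hat K,\qquad\beta^*=r-\gamma^*>0 .$$

The hockey-stick identity gives

$$\sum_{s=i+1}^rk_s^*=\binom{h-i}{r-1-i}\Big/\hat K=\gamma^*p_i,\qquad k_{i+1}^*=\frac{h-r+1}{h-i}\,\gamma^*p_i=\frac h{h-i}\,p_i .$$

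So the starred values satisfy (15) with equality, both sides being $rp_i$.

Move the term $k_{i+1}$ from the right side of (15) to the left. Its coefficient becomes $r(h-i)/h-1$, which is at least $r/\gamma^*-1>0$. Downward induction from $i=r-1$ then gives $k_j\ge(\beta/\beta^*)k_j^*$ for every $j\in[r]$. By (13) and (14),

$$\gamma\ \ge\ \frac{\beta}{\beta^*}\,\gamma^*\ \ge\ \frac{r-\gamma}{r-\gamma^*}\,\gamma^* .$$

This rearranges to $\gamma\ge\gamma^*$. Combined with (11) and the construction, it proves the following.

**Theorem 4.** Let $N=0$ and $D\ge h$. Under secure caching and secure delivery, the minimum rates $R_1=R_2=1/r$ are achievable if and only if

$$M\ \ge\ M^{sc}:=(D-1)\Big(\frac Br-1\Big)+\frac h{r(h-r+1)} .$$

The condition is necessary for every $D\ge2$. ∎

**Remark 2.** The converse uses secure delivery only through (P3), which concerns the $r$ links that feed one user. The scheme is secure when every link is tapped. Protection against these two eavesdroppers therefore requires the same memory.

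### E. Caching Relays

For $N>0$, the bound $R_1\ge1/r-N/D$ of Section V-D still applies. The scheme of [6] for both requirements stops at $1/r-N/(D+\hat K)$, because it stores keys at the relays. The bound can nevertheless be met.

Consider first $N=D/r$, over a field that also contains distinct elements $\omega_1,\dots,\omega_D$. For each relay $i$, the server draws an independent uniform polynomial $\pi_i$ of degree less than $\hat K$, with symbols as coefficients. Relay $i$ stores $W_n(\alpha_i)+\pi_i(\omega_n)$ for all $n$. User $S$ stores $\pi_i$ for $i\in S$, which takes $\hat K$ files.

The server is silent, and each relay sends each of its users the stored symbol of the requested file. A relay sends at most $\hat K$ distinct symbols, and their pads are independent and uniform, so secure delivery holds. A user sees only its pads and its own file, so secure caching holds. Memory sharing with Theorem 4, together with the converse of Theorem 3, gives the following.

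**Proposition 1.** Let $D\ge h$ and $0\le N\le D/r$. Under both requirements, the least $M$ for which $R_1=\frac1r-\frac ND$ and $R_2=\frac1r$ are simultaneously achievable satisfies

$$M^c(N)\ \le\ M\ \le\ M^c(N)+\Big(1-\frac{rN}D\Big)\frac h{r(h-r+1)}+\frac{rN}D\,\hat K.\qquad\blacksquare$$

## VII. Numerical Results and Discussion

The table compares the memory used in [6] with the exact threshold for $N=0$, on three networks considered there.

| $(h,r,D)$ | No secrecy | Secure delivery | Secure caching | Both |
|---|---|---|---|---|
| $(5,2,10)$ | 7.5 → 6 | 7.75 → 6.4 | 30 → 13.5 | 31 → 14.125 |
| $(7,3,50)$ | 46.67 → 42.86 | 46.73 → 43 | 700 → 294 | 701 → 294.47 |
| $(7,4,60)$ | 57 → 53.14 | 57.05 → 53.26 | 1140 → 457.25 | 1141 → 457.69 |

### A. The Cost of Decomposition

Under secure caching, the ratio of the memory in [6] to the threshold tends to $rD/(D-1)$ as $h\to\infty$ with $r$ and $D$ fixed. Running the optimal shared-link scheme of [12] separately at each relay still requires $(D-1)(\hat K-1)$ files for $N=0$. The factor $r$ is thus lost by treating the relays separately.

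Applying ordinary secret sharing to the array of [8] would use $D(B/r-1)$ files, which recovers most of this factor. The sharing (8) removes the remaining $B/r-1$ files, and Theorem 3 shows that nothing further can be removed.

### B. The Cost of Secure Delivery

For $N=0$ and $D\ge h$, the cost of adding secure delivery to secure caching is $\frac h{r(h-r+1)}$ files, independent of the library size. It equals $\frac{r+1}{2r}$ for $h=r+1$ and decreases toward $1/r$ as $h$ grows. In a large network, with $D\ge h$, a user therefore decrypts $r$ links for about the price of one pad.

## VIII. Conclusion

We have determined the user memory at which both hops of a combination network meet their single-user cut-set bounds. The threshold is exact under secure caching and without secrecy for every relay cache size up to $D/r$. Without relay caches, it is also exact under secure delivery, and under both requirements when $D\ge h$.

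These results fix the minimum-rate end of the trade-off and do not determine the optimal rates at smaller memory. Also open are the exact threshold under both requirements when $N>0$ or $D<h$, and the threshold for secure caching with relay caches when the second hop may exceed its minimum.
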